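# How Local RKBS Models Compose: A Sharp Exponential Law in the Length of the Training Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Shilton, Gupta, Rana and Venkatesh represent the effect of one weight-step on a neural network exactly in a reproducing kernel Banach space (RKBS), and propose to control training by adding the one-step Rademacher bounds. We ask what such local models, granted at every base point, really imply about training as a whole. Let $L$ be the path length in units of their radius of validity. We prove that the worst-case Rademacher complexity on $N$ samples is $\min\{1,e^{\pi L/4}/\sqrt N\}$, up to factors polynomial in $L$ and independent of the number of weights. Thus the rate $N^{-1/2}$ survives arbitrarily far beyond the radius of convergence, but the contributions of the steps multiply. The lower bound is attained by gradient descent on a tanh network, which overfits at length $(2/\pi+o(1))\ln N$, where the summed bound still tends to zero. If the weight-step features of order $p$ are damped by $(p!)^{-1/2m}$, the law becomes $L^m/\sqrt N$, and for $m=1$ the summed bound is correct.

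## 1 Introduction

The neural tangent kernel (Jacot et al., 2018) describes a network to first order around its current weights. Shilton et al. (2023) keep every order. They write the change caused by a weight-step as an inner product of a data feature and a weight-step feature, and show that a short step has Rademacher complexity of order (step length)$/\sqrt N$.

The representation has a finite radius, so a training run passes through a chain of such models. Shilton et al. propose adding the bounds along the chain, and suggest that overlap between the models might improve the sum. However, the sum rule for Rademacher complexity (Bartlett and Mendelson, 2002) concerns classes fixed before the sample is drawn. Here every class after the first depends on the sample through its base point.

We determine the rule that takes its place. Local models do give a dimension-free bound of order $N^{-1/2}$ at any distance, but in the worst case each radius travelled multiplies the complexity by $e^{\pi/4}$. The growth depends on the coefficients of the weight-step feature map, and we find coefficients for which addition is valid.

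## 2 Related Work

Power series give dimension-free bounds inside their radius of convergence (Vardi et al., 2022; Shilton et al., 2023), and Shilton et al. (2024) develop a Hermite variant. Outside that radius one can place a polynomial approximant in a single Hilbert space (Shalev-Shwartz et al., 2011). Its norm grows with the accuracy, which degrades the exponent of $N$. Daniely and Granot (2019) and Magen and Shamir (2023) bound complexity by distance from initialisation using the structure of particular networks. Our upper bounds use only the local models. Stability bounds (Hardt et al., 2016) and the trajectory bounds of Chen et al. (2025) depend on training time, whereas ours depend on path length.

Our lower bound builds on the construction with exponentially many coordinates of Shalev-Shwartz et al. (2010), and on its compression by nearly orthogonal vectors (Feldman, 2016). Amir et al. (2021) show overfitting by full-batch gradient descent. Those losses are not analytic. Our results measure how long analyticity delays the failure of uniform convergence.

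Two techniques are borrowed. The first is PAC-Bayesian smoothing (Audibert and Catoni, 2011). Lemma 2 is a polynomial counterpart of Theorem 1.2 of Aden-Ali (2025) on multilinear forms, which sharpens an estimate of Latała (2006). The second is analytic continuation by mapping a disc into a strip (Barvinok, 2016). The associated rate $e^{-\pi x/2}$ is familiar in numerical analysis (Trefethen, 2020).

## 3 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm of a tensor. The $p$-th Taylor tensor of $F$ at $v$ is $T_pF(v)=\nabla^pF(v)/p!$. If $F(v+u)=\sum_\alpha c_\alpha u^\alpha$ in multi-index notation, then

$$\|T_pF(v)\|_F^2=\sum_{|\alpha|=p}\frac{\alpha!}{p!}\,|c_\alpha|^2. \tag{1}$$

Positive absolute constants are denoted $c,C$ and may change between lines. Subscripts show any other dependence. For i.i.d. samples $z_i$ and independent uniform signs $\epsilon_i$, the Rademacher complexity of a class $\mathcal G$ is

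$$\mathcal R_N(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\Big|\frac1N\sum_{i=1}^N\epsilon_i g(z_i)\Big|.$$

## 4 Background

Fix $m\in\{1,2,\ldots,\infty\}$, with $1/\infty=0$. For an analytic function $F$ of the weights, a base point $v$ and a radius $\rho$, define

$$\Phi_v=\big((p!)^{1/2m}\rho^p\,T_pF(v)\big)_{p\ge0},\qquad \Psi(\Delta)=\big((p!)^{-1/2m}(\Delta/\rho)^{\otimes p}\big)_{p\ge0}.$$

The *local norm* of $F$ is the norm of its data feature:

$$\|F\|_{v,\rho}^2=\|\Phi_v\|^2=\sum_{p\ge0}(p!)^{1/m}\rho^{2p}\|T_pF(v)\|_F^2 .$$

When it is finite, $F(v+\Delta)=\langle\Phi_v,\Psi(\Delta)\rangle$ for $|\Delta|<\rho$.

For $m=\infty$, apart from its constant coordinate, $\Psi$ is the map $\varrho(\mathbf 1_\infty,\Delta/\rho)$ of Shilton et al. (2023). For deep networks they nest this map, inserting scale factors and shadow weights. Once these are fixed, every coordinate is still a multiple of a monomial in $\Delta$, so the following lemma covers the nested maps.

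**Lemma 1.** *Let $m=\infty$. Suppose that for $|\Delta|\le r$ we have $F(v+\Delta)-F(v)=\langle\Phi,\tilde\Psi(\Delta)\rangle_{\ell^2}$ and $\|\Phi\|\|\tilde\Psi(\Delta)\|\le M$, where each coordinate of $\tilde\Psi$ is a multiple of a non-constant monomial. Then $\|F-F(v)\|_{v,r/\sqrt e}\le M$.*

All proofs are in the appendix.

## 5 Setup and Assumptions

Let $\ell(z;w)$ be measurable in the sample $z$ and real-analytic in the weights $w\in\mathbb R^P$. It may be a loss or the network output itself.

**Definition 1.** We call $\ell$ an *$(m,L)$-model*, with initial weights $w_0$, if

$$\|\ell(z;\cdot)\|_{v,1}\le1\quad\text{for all } z \text{ and all } v\in\mathbb B=\{v:|v-w_0|\le L\}.$$

Its class is $\mathcal L=\{\ell(\cdot;w):w\in\mathbb B\}$.

This fixes units. For local radius $\rho$ and norm bound $M$, replace $L$ by $L/\rho$ and multiply all bounds by $M$. Every path of length at most $L$ from $w_0$ ends in $\mathbb B$.

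By *stopped gradient descent* we mean full-batch gradient descent from $w_0$ on the empirical risk $\frac1N\sum_i\ell(z_i;w)$, with constant learning rate $\eta$. It runs for at most $T$ steps and stops before its path length exceeds $L$. Its *gap* is the population risk minus the empirical risk at the final weights. By symmetrisation, the expected gap is at most $2\mathcal R_N(\mathcal L)$.

## 6 Analysis of a Sequence of Iterations

Fix $v\in\mathbb B$ and $t\le1/2$. By Cauchy–Schwarz, the changes $\ell(\cdot;v+\Delta)-\ell(\cdot;v)$ with $|\Delta|\le t$ have Rademacher complexity at most $2t/\sqrt N$. Adding these bounds along a path, together with $1/\sqrt N$ for the initial function, predicts

$$\mathcal R_N(\mathcal L)\le\frac{1+2L}{\sqrt N}. \tag{2}$$

Our question is the following.

> *If the local model is valid, with the same constants, at every base point, is (2) true? If not, how does complexity grow with the length of the path?*

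### 6.1 Contribution 1: A Bound Beyond the Radius of Convergence

We first treat polynomials. A single local model bounds their complexity by a quantity exponential in the degree. Local models at all base points reduce this to at most a square root.

**Lemma 2.** *Let $F_1,\ldots,F_N$ be real polynomials of degree at most $k$, where $k\ge1$, with $\|F_i\|_{v,r}\le A$ for all $v\in\mathbb B$. Then*

$$S(F):=\mathbb E_\epsilon\sup_{v\in\mathbb B}\frac1N\sum_i\epsilon_iF_i(v)\le\frac{AL\,k^{(1-1/m)/2}}{r\sqrt N}.$$

An $(\infty,L)$-model can be approximated, in all its local norms at once, by polynomials of degree about $e^{\pi L/2}$. This gives the upper bound.

**Theorem 1.** *For $L\ge4$, every $(\infty,L)$-model satisfies, for every data distribution,*

$$\mathcal R_N(\mathcal L)\le\min\Big\{1,\ \frac{CL^5e^{\pi L/4}}{\sqrt N}\Big\}.$$

### 6.2 Contribution 2: Gradient Descent Attains the Bound

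The lower bound uses many copies of a function that is almost invisible near the origin and switches on near $L$.

**Definition 2.** Let $L\ge24$ and $0<\delta\le1/4$. A *profile* with tail $\delta$ and height $c_0>0$ is an even real-analytic $h:\mathbb R\to\mathbb R$ with $h(0)=0$ such that:

- (a) $\|h\|_{t,1}$ is at most $\delta$ for $|t|\le2$, at most $L^{-2}$ for $|t|\le3L/4$, and at most $1$ for $|t|\le L+1$;
- (b) $q(t)=h'(t)/t$, with $q(0)=h''(0)$, is positive on $[0,L+2]$;
- (c) $h(L-1)\ge c_0$.

**Lemma 3.** *Given a profile, put $k=\min\{N,\lfloor\frac12\log_2(1/\delta)\rfloor\}$ and $K=2^k$. Let $z=(x,y)$ be uniform on $\{0,1\}^K\times\{\pm1\}$, and let $\beta_1,\ldots,\beta_K\in[1,2]$ have pairwise irrational ratios.*

1. *For suitable $w_0$, $\eta\le1/2$ and $T$,*
$$\ell(z;w)=-\frac y6\sum_{s=1}^K\beta_s\,h(x_sw_s) \tag{3}$$
*is an $(m,L)$-model on which stopped gradient descent has expected gap at least $c\,c_0\sqrt{k/N}$.*
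2. *If $\delta\le c\,c_0^2$, there is also an $(m,L)$-model with $P\le CL^4k$ and $\mathcal R_N(\mathcal L)\ge c\,c_0\sqrt{k/N}$.*

For $m=\infty$ the tail can be doubly exponentially small in $L$.

**Theorem 2.** *There is an absolute $L_0$ such that, for all $L\ge L_0$ and $N\ge1$, stopped gradient descent on some $(\infty,L)$-model has expected gap at least*

$$c\,\min\Big\{1,\ \frac{e^{\pi L/4}}{\sqrt{LN}}\Big\}.$$

*The model is $\ell=-yf(x;w)$, where $f$ is a tanh network with two hidden layers and a linear read-out, and $w$ is its diagonal first layer. The same lower bound on $\mathcal R_N(\mathcal L)$ holds for an $(\infty,L)$-model with at most $CL^4N$ weights.*

Theorems 1 and 2 have the following consequences.

- **There is a sharp critical length.** If $4\le L\le\frac2\pi\ln N-7\ln\ln N$, the complexity tends to zero uniformly over all $(\infty,L)$-models as $N\to\infty$. At $L=\frac2\pi(\ln N+\ln\ln N)$, gradient descent can have a gap bounded below by an absolute constant.
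- **Summation fails.** At that length (2) predicts $O(\ln N/\sqrt N)$, and every step of the run satisfies the one-step bound.
- **Overlap alone cannot give sublinear growth.** A sequence of $T$ steps of length at most $1/2$ can reach any point of the ball of radius $T/2$. The worst-case complexity of this class is $e^{\pi T/8+O(\ln T)}/\sqrt N$ until it saturates.

### 6.3 Contribution 3: Feature Maps for Which Steps Add

Damping the weight-step features strengthens the assumption on the model. In that case we obtain the law up to constants.

**Theorem 3.** *Let $m$ be finite and $L\ge1$. Every $(m,L)$-model satisfies*

$$\mathcal R_N(\mathcal L)\le\min\{1,\ 11(8L)^m/\sqrt N\},$$

*and every $(1,L)$-model satisfies (2). Conversely, for $L\ge L_m$ and $N\ge1$, stopped gradient descent on some $(m,L)$-model has expected gap at least $c_m\min\{1,L^m/\sqrt N\}$.*

Within this family, summation is therefore valid exactly for $m=1$, where the weight-step kernel is $\exp\langle\Delta,\Delta'\rangle$. Any finite $m$ forces the model to be entire in its weights. This is possible for a sine neuron but not for a tanh neuron.

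## 7 Application – Deep tanh Networks

Consider a network with $D$ layers, all of them trained. Its input is $x^{[0]}\in[-1,1]^{H^{[-1]}}$, its widths are $H^{[j]}$, and its output $f=x^{[D]}$ is scalar:

$$\tilde x^{[j]}=\frac{W^{[j]\top}x^{[j]}}{\sqrt{H^{[j-1]}}}+b^{[j]},\qquad x^{[j+1]}=\tanh\tilde x^{[j]},\qquad 0\le j<D.$$

**Theorem 4.** *Let $m=\infty$ and $B\ge1$. At any weights $v$ with $\|W^{[j]}\|_{\rm op}\le B\sqrt{H^{[j-1]}}$ for $1\le j<D$, every input satisfies $\|f\|_{v,\rho}\le2$ with $\rho=(9B)^{-D}$.*

Suppose the initial weights satisfy this condition with constant $B_0$. Then it holds with $B=B_0+R$ throughout the Euclidean ball of radius $R\ge1$. By Theorem 1, the networks in that ball have Rademacher complexity at most $C_{D,B_0,R}/\sqrt N$. The constant is large, but the bound has no factor depending on the widths or the input dimension, and no logarithm of $N$.

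## 8 Conclusions and Future Directions

Exact local models at every base point control the whole of training at the rate $N^{-1/2}$. The worst-case cost of a path of length $L$ is $e^{\pi L/4+O(\ln L)}$ for the undamped feature map and of order $L^m$ for the damped maps. Gradient descent attains both laws.

We have not determined the polynomial factor for $m=\infty$. Our gradient descent example also uses exponentially many weights, frozen upper layers and a very large $\eta T$. It shows that the summation rule does not follow from the local models, but it leaves room for better bounds based on $\eta T$ or on a particular architecture. Whether gradient descent attains the exponential law with polynomially many weights remains open.

## A Monomial Feature Maps

**Proof of Lemma 1.** Group the coordinates by monomial, so that $\tilde\Psi(\Delta)=(\psi_\alpha\Delta^\alpha)_\alpha$ and $\Phi=(\Phi_\alpha)_\alpha$. The Taylor coefficients of $F-F(v)$ are $c_\alpha=\langle\Phi_\alpha,\psi_\alpha\rangle$. We may assume $\Phi\ne0$.

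Let $p=|\alpha|$ and evaluate $\tilde\Psi$ at the point with $\Delta_a^2=r^2\alpha_a/p$. This gives

$$\|\psi_\alpha\|^2\le\frac{M^2}{\|\Phi\|^2}\,\frac{p^p}{r^{2p}\alpha^\alpha}\le\frac{M^2}{\|\Phi\|^2}\Big(\frac e{r^2}\Big)^p\frac{p!}{\alpha!}.$$

By (1), $\|F-F(v)\|^2_{v,r/\sqrt e}\le M^2\sum_\alpha\|\Phi_\alpha\|^2/\|\Phi\|^2=M^2$. ∎

## B Upper Bounds

Translate so that $w_0=0$. Fix the sample, and put $F_i=\ell(z_i;\cdot)$ and $X_v=\frac1N\sum_i\epsilon_iF_i(v)$. We have $|F_i|\le1$ on $\mathbb B$, so $\mathcal R_N(\mathcal L)\le1$. Also

$$\sup_v|X_v|\le|X_0|+\sup_v(X_v-X_0)+\sup_v(X_0-X_v),$$

so by symmetry

$$\mathbb E_\epsilon\sup_v|X_v|\le N^{-1/2}+2S(F). \tag{4}$$

It remains to bound $S$, which is subadditive in $F$.

### B.1 Proof of Lemma 2

Put $\sigma^2=r^2k^{1/m-1}$. For $p\le k$ we have $p!\le k^p$, and hence

$$\sigma^{2p}p!\le r^{2p}(p!)^{1/m}.$$

Let $g,g'$ be independent standard Gaussian vectors, and define the real polynomials $U_i(u)=\mathbb E F_i(u+\mathrm i\sigma g')$. If $F_i(v+u)=\sum c_\alpha u^\alpha$, then

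$$U_i(v+\sigma g)=\sum_\alpha c_\alpha\sigma^{|\alpha|}\mathrm{He}_\alpha(g).$$

Here $\mathrm{He}_\alpha(g)=\mathbb E_{g'}(g+\mathrm ig')^\alpha$ are the Hermite polynomials, which are orthogonal with second moments $\alpha!$. Let $Q_v=\mathcal N(v,\sigma^2I)$. By (1), for $v\in\mathbb B$,

$$\mathbb E_{Q_v}U_i=F_i(v),\qquad \mathbb E_{Q_v}U_i^2=\sum_{p\le k}\sigma^{2p}p!\,\|T_pF_i(v)\|_F^2\le A^2.$$

For $\lambda>0$ let $Z=\sum_i(\lambda\epsilon_iU_i-\lambda^2U_i^2/2)$. The Donsker–Varadhan inequality $\mathbb E_{Q_v}Z\le\mathrm{KL}(Q_v\|Q_0)+\ln\mathbb E_{Q_0}e^Z$ gives, simultaneously for all $v\in\mathbb B$,

$$\lambda\sum_i\epsilon_iF_i(v)-\frac{\lambda^2NA^2}2\le\frac{L^2}{2\sigma^2}+\ln\mathbb E_{Q_0}e^Z.$$

Since $\cosh t\le e^{t^2/2}$, we have $\mathbb E_\epsilon e^Z\le1$ pointwise. By Jensen's inequality the last term has non-positive expectation. Taking $\lambda=L/(\sigma A\sqrt N)$ yields $S(F)\le AL/(\sigma\sqrt N)$. ∎

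### B.2 Proof of Theorem 1

Let $F$ be any of the $F_i$.

**Complex dilations.** The Taylor series at $v\in\mathbb B$ converges on the complex unit ball about $v$ and agrees with $F$ at its real points. Two such balls that meet share an open set of real points. The series therefore define one holomorphic extension of $F$. For complex $y$ with $|y|\le1-1/L$,

$$\|T_pF(v+y)\|_F\le\sum_{j\ge0}\binom{p+j}{p}|y|^j\le L^{p+1}.$$

Let $Q$ be the rectangle

$$|\mathrm{Re}\,\zeta|\le X:=1+L^{-2},\qquad|\mathrm{Im}\,\zeta|\le Y:=(L-2)/L^2.$$

Each $\zeta\in Q$ has $|\zeta|\le2$ and lies within $(L-1)/L^2$ of $[-1,1]$. So $\zeta v$ lies within $1-1/L$ of $\mathbb B$ whenever $v\in\mathbb B$. With $r=1/(4L)$ it follows that

$$\|F(\zeta\,\cdot)\|_{v,r}\le\sum_p(2r)^pL^{p+1}=2L. \tag{5}$$

**A map of the disc.** Define

$$\psi(\omega)=\frac{4Y}\pi\operatorname{artanh}(b\omega),\qquad b=\tanh\frac{\pi X}{4Y},\qquad a=\frac1b\tanh\frac{\pi}{4Y}.$$

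Then $\psi$ is holomorphic near the closed unit disc and maps that disc into $Q$, with $\psi(0)=0$ and $\psi(a)=1$. By the mean value theorem and $\operatorname{sech}^2t\ge e^{-2t}$ for $t\ge0$,

$$1-a\ge b-\tanh\frac\pi{4Y}\ge\frac{\pi(X-1)}{4Y}e^{-\pi X/2Y}.$$

Since $X/Y\le L+5$, we obtain

$$\kappa:=\lceil1/(1-a)\rceil\le CLe^{\pi L/2}.$$

**Polynomial approximation.** Let $A_j(u)$ be the coefficient of $\omega^j$ in $F(\psi(\omega)u)$. Near $\omega=0$ this function equals $\sum_p\psi(\omega)^p\langle T_pF(0),u^{\otimes p}\rangle$. As $\psi(0)=0$, $A_j$ is a real polynomial of degree at most $j$.

Put $\Pi_k=\sum_{j<k}a^jA_j$, with $\Pi_0=0$. For $u$ in a neighbourhood of $\mathbb B$, Cauchy's remainder formula gives

$$F(u)-\Pi_k(u)=\frac1{2\pi\mathrm i}\oint_{|\omega|=1}\Big(\frac a\omega\Big)^k\frac{F(\psi(\omega)u)}{\omega-a}\,d\omega.$$

We have $|e^{\mathrm i\theta}-a|\ge\max\{1-a,|\theta|/\pi\}$ on $[-\pi,\pi]$, so

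$$\oint\frac{|d\omega|}{|\omega-a|}\le C(1+\ln\kappa)\le CL.$$

Differentiating under the integral and using (5), we find

$$\|F-\Pi_k\|_{v,r}\le CL^2a^k\qquad(v\in\mathbb B).$$

Since $a^\kappa\le1/e$, the polynomial $\Pi_{(j+1)\kappa}-\Pi_{j\kappa}$ has local norm at most $CL^2e^{-j}$ and degree at most $(j+1)\kappa$. These polynomials sum to $F$ uniformly on $\mathbb B$. By Lemma 2,

$$S(F)\le\sum_{j\ge0}CL^2e^{-j}\cdot4L^2\sqrt{\frac{(j+1)\kappa}N}\le\frac{CL^{9/2}e^{\pi L/4}}{\sqrt N}.$$

Now apply (4). ∎

### B.3 Upper bounds in Theorem 3

Let $F$ be any of the $F_i$. It is entire, and its homogeneous parts $G_j(u)=\langle T_jF(0),u^{\otimes j}\rangle$ have $\|T_jF(0)\|_F\le(j!)^{-1/2m}$. We use the inequalities $p!/j!\le1/(j-p)!$ and $t^n/(n!)^{1/2m}\le\exp(t^{2m}/2)$. For $r,s>0$ and $v\in\mathbb B$ they give

$$\|G_j\|_{v,r}\le\sum_{p\le j}\binom jp\frac{r^pL^{j-p}}{((j-p)!)^{1/2m}}\le\exp\big(\tfrac12(L/s)^{2m}\big)(r+s)^j. \tag{6}$$

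Take $r=s=1/8$ and $k=\lceil(8L)^{2m}\rceil$. For $j>k$, the right side of (6) is at most $2^{-j}$. Consequently $\sum_{j\le k}G_j=F-\sum_{j>k}G_j$ has local norm at most $2$. Lemma 2 gives

$$S(F)\le\frac{8L}{\sqrt N}\Big(2k^{(1-1/m)/2}+\sum_{j>k}\sqrt j\,2^{-j}\Big)\le\frac{5(8L)^m}{\sqrt N},$$

and (4) proves the first claim.

Now let $m=1$. Fix $r<1$ and take $s<1-r$. By (6), the Taylor polynomials converge to $F$ in $\|\cdot\|_{v,r}$, uniformly on $\mathbb B$. The bound of Lemma 2 no longer depends on the degree, so $S(F)\le L/(r\sqrt N)$. Letting $r\to1$ and applying (4) gives (2). ∎

## C Lower Bounds

### C.1 Proof of Lemma 3

**The model.** Take $w_0=(a,\ldots,a)$, where $a\in(0,1]$ is chosen below. For $v\in\mathbb B$, at most $L^2$ coordinates exceed $2$ in absolute value. At most one exceeds $3L/4$, because $2(3L/4-1)^2>L^2$. By (a),

$$\sum_s\|h\|_{v_s,1}\le K\delta+1+1\le3.$$

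Since $h(x_sw_s)=x_sh(w_s)$, the triangle inequality shows that (3) is an $(m,L)$-model.

The population risk is identically zero. The gap at $w$ is therefore $\sum_s\gamma_sh(w_s)$, where

$$\gamma_s=\frac{\beta_s}{6N}\sum_iy_ix_{is}\in[-\tfrac13,\tfrac13].$$

The non-zero $\gamma_s$ are distinct, by the choice of the $\beta_s$. Put $\gamma_*=\max\{0,\max_s\gamma_s\}$.

**The largest correlation.** We claim that

$$\mathbb E\gamma_*\ge c\sqrt{k/N}. \tag{7}$$

Write $y_ix_{is}=(y_i+\xi_{is})/2$. The $\xi_{is}$ are independent uniform signs, independent of the labels. Jensen's inequality over the labels gives $\mathbb E\gamma_*\ge\frac1{12}\mathbb E\max\{0,\max_s\bar\xi_s\}$, where $\bar\xi_s=\frac1N\sum_i\xi_{is}$.

Choose $k$ disjoint blocks of indices $i$, of a common odd size $n\ge N/(4k)$. The signs of the block sums are independent and uniform. They are also independent of the absolute block sums and of the unused terms. With probability $1-(1-2^{-k})^K\ge1/2$, some $s$ has all $k$ signs positive. For the first such $s$, Khintchine's inequality shows that the conditional mean of $\bar\xi_s$ is at least $k\sqrt{n/2}/N\ge\sqrt{k/(8N)}$. This proves (7).

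**The dynamics.** Choose $\eta\le1/2$ with $\eta(q+|h'|+|h''|)\le1$ on $[0,L+2]$. Gradient descent reads

$$w_s\leftarrow w_s+\eta\gamma_sh'(w_s)=w_s\big(1+\eta\gamma_sq(w_s)\big).$$

Along the stopped run each coordinate stays in $(0,L+1]$ and moves monotonically in the direction of $\gamma_s$. So each term $\gamma_sh(w_s)$ is non-decreasing. The update is increasing in both $w_s$ and $\gamma_s$, so the coordinates stay ordered as the $\gamma_s$ are.

Fix a sample with $\gamma_*>0$, attained at $s_*$, and let $\gamma'=\max\{0,\max_{s\ne s_*}\gamma_s\}<\gamma_*$. Choose $t_0\in(0,1]$ with

$$\gamma'\max_{[0,t_0]}q<\gamma_*\min_{[0,t_0]}q.$$

Follow the iteration without stopping until the first time $\tau$ at which $w_{s_*}\ge L-1$.

- While $w_{s_*}\le t_0$, each ratio $w_s/w_{s_*}$ with $s\ne s_*$ is multiplied at every step by at most a fixed number less than $1$. The number of these steps tends to infinity as $a\to0$.
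- Afterwards $w_{s_*}$ grows by a factor of at least $1+\eta\gamma_*\min_{[0,L+2]}q$ per step. The number of remaining steps is therefore bounded independently of $a$. In each of them the other coordinates grow by a factor of at most $4/3$.

Hence at time $\tau$ all coordinates other than $s_*$ tend to zero as $a\to0$, and $w_{s_*}\le L-2/3$. By monotonicity the path length up to $\tau$ is at most

$$\sum_s|w_s(\tau)-a|\le L-\tfrac23+o(1).$$

There are finitely many samples. For every sufficiently small $a$, and $T$ large enough, the stopped run thus reaches time $\tau$ on every sample with $\gamma_*>0$. On every sample its final gap is then at least $c_0\gamma_*-Kh(a)/3$. Taking $a$ small and using (7) proves part 1.

**Fewer weights.** Normalised random sign vectors, Hoeffding's inequality and a union bound give unit vectors $u_1,\ldots,u_K\in\mathbb R^P$, with $P\le CL^4k$ and $|\langle u_s,u_{s'}\rangle|\le L^{-2}$ for $s\ne s'$. Replace $w_s$ by $\langle u_s,w\rangle$ in (3), and take $w_0=0$.

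The Gram matrix of any $J$ of these vectors has norm at most $1+J/L^2$. For $v\in\mathbb B$, the corresponding sum of $\langle u_s,v\rangle^2$ is therefore at most $L^2+J$. So again at most $L^2$ of the inner products exceed $2$ in absolute value, and at most one exceeds $3L/4$. The local norm of $h(\langle u_s,\cdot\rangle)$ at $v$ equals that of $h$ at $\langle u_s,v\rangle$, so we have an $(m,L)$-model.

Choose $w=(L-1)u_{s_*}$, or $w=0$ if $\gamma_*=0$. The gap is at least $c_0\gamma_*-\delta\sum_s|\gamma_s|$. Its mean is at least $c\,c_0\sqrt{k/N}-\sqrt{\delta/N}$, since $K\delta\le\sqrt\delta$. Symmetrisation proves part 2. ∎

### C.2 Proof of Theorem 2

**A profile.** Put $b=1+1/L$ and

$$h_0(t)=\exp\Big(-\frac A{\cosh(\pi t/2b)}\Big),\qquad A=\cosh\frac{\pi(L-1)}{2b}\ge\tfrac12e^{\pi(L-2)/2}.$$

This function is holomorphic for $|\mathrm{Im}\,t|<b$. For real $\xi$ and $|\nu|<\pi/2$ we have $\mathrm{Re}\,(1/\cosh(\xi+\mathrm i\nu))\ge\cos\nu/\cosh\xi$. Also $\cos(\pi/2b)\ge1/(L+1)$. So for $|\mathrm{Im}\,t|\le1$,

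$$|h_0(t)|\le\exp\Big(-\frac{e^{\pi(L-2-|\mathrm{Re}\,t|)/2}}{2L+2}\Big).$$

Parseval's identity on the unit circle about a real point $t$ gives

$$\|h_0\|_{t,1}\le\Theta(t):=\exp\Big(-\frac{e^{\pi(L-3-|t|)/2}}{2L+2}\Big).$$

Let $h_1=(h_0-h_0(0))/4$. Its local norm is at most $\Theta(t)/2$, and direct differentiation shows that it satisfies (b). For large $L$ we have $\Theta(3L/4)\le L^{-2}$ and $h_1(L-1)=(e^{-1}-e^{-A})/4>1/12$. Thus $h_1$ is a profile with tail $\delta=\Theta(2)$ and height $1/12$, with strict slack in every inequality.

**Realisation by a network.** Let $Z$ be the rectangle $|\mathrm{Re}\,t|\le L+3$, $|\mathrm{Im}\,t|\le1$. By Parseval's identity and Cauchy's estimates, conditions (a)–(c) survive sufficiently small uniform holomorphic perturbations on $Z$ that are real on the real axis, even, and zero at $0$. For (b), use $q(t)=\int_0^1h''(ut)\,du$.

The function $\tanh$ is injective on $|\mathrm{Im}\,t|<\pi/2$. So $h_1\circ\operatorname{artanh}$ is holomorphic near the compact set $\tanh Z$, whose complement is connected. By Runge's theorem it is a uniform limit there of polynomials, which we may take to be real.

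Next, $\partial_\lambda^j\tanh(\lambda u+\mu)|_{\lambda=0}=u^j\tanh^{(j)}(\mu)$. Choose a real $\mu$ with $\tanh^{(j)}(\mu)\ne0$ and take finite differences in $\lambda$. This approximates $u^j$, uniformly on compact sets, by real combinations of the functions $\tanh(\lambda u+\mu)$. Taking the even part and subtracting a constant preserves this form. There is therefore a profile

$$h(t)=\sum_j\alpha_j\tanh(\lambda_j\tanh t+\mu_j)$$

with the same tail and height. For this $h$, (3) equals $-yf(x;w)$ for a network of the stated kind. Finally $k\ge\min\{N,c\,e^{\pi L/2}/L\}$, and both claims follow from Lemma 3. ∎

### C.3 Lower bound in Theorem 3

There is a constant $C_m$ such that, for real $x$ and complex $u$,

$$\mathrm{Re}\,(x+u)^{2m}\ge\tfrac12x^{2m}-C_m|u|^{2m}.$$

Indeed, this holds by continuity when $|u|/|x|$ is small, and otherwise every term is $O(|u|^{2m})$. Choose $\lambda>0$ with $C_m\lambda^{2m}=(2e)^{-2m}$, and put $\varphi(t)=\exp(-(\lambda t)^{2m})$. Then

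$$|\varphi(x+u)|\le\sqrt{\varphi(x)}\,\exp\big((|u|/2e)^{2m}\big).$$

Cauchy's estimate on $|u|=2e\,p^{1/2m}$ gives

$$(p!)^{1/2m}|T_p\varphi(x)|\le2^{-p}\sqrt{\varphi(x)}.$$

Let $g(x)=\int_{-\infty}^x\varphi$. Since $T_pg=T_{p-1}\varphi/p$ for $p\ge1$,

$$\|g\|_{x,1}\le g(x)+2\sqrt{\varphi(x)}\le G:=g(\infty)+2.$$

For $x\le-L/4$ and large $L$, the middle expression is at most $\delta:=\exp(-c_mL^{2m})\le L^{-2}$. Define

$$h(t)=\frac{g(t-L)+g(-t-L)-2g(-L)}{4G}.$$

These estimates give (a). We have $4Gh'(t)=\varphi(t-L)-\varphi(t+L)>0$ for $t>0$, and $4Gh''(0)=-2\varphi'(L)>0$, which gives (b). For large $L$, $h(L-1)\ge g(-1)/(8G)$, which gives (c). Lemma 3 applies with $k\ge\min\{N,c_mL^{2m}\}$. ∎

## D Case Study – Deep tanh Networks

**Proof of Theorem 4.** For a vector-valued analytic function $F$ of the weights, put

$$[F]=\sum_{p\ge1}\rho^p\|T_pF(v)\|_{\rm op},$$

where $T_pF(v)$ acts on the Hilbert tensor power $(\mathbb R^P)^{\otimes p}$. For scalar $F$ this operator norm is the Frobenius norm.

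Suppose $F$ and $G$ vanish at $v$, and $\Lambda$ is a linear contraction on the tensor product of their target spaces. Then $[\Lambda(F\otimes G)]\le[F][G]$, because operator norms multiply under tensor products and symmetrisation is a contraction. We use two such maps. One is the coordinatewise product. The other is $\Delta\otimes x\mapsto\Delta^\top x/\sqrt H$ for $x\in\mathbb R^H$, which contracts two indices against the unit vector $H^{-1/2}\sum_ae_a\otimes e_a$.

Expand layer $j$ about $v$. Its input has norm at most $\sqrt{H^{[j-1]}}$, so

$$[\tilde x^{[j]}]\le(B+\rho)[x^{[j]}]+2\rho,\qquad[x^{[0]}]=0.$$

Since $|\tanh t|\le1$ for $|\mathrm{Im}\,t|\le\pi/4$, the $p$-th Taylor coefficient of $\tanh$ at any real point is at most $2^p$ in absolute value. Whenever $[\tilde x^{[j]}]\le1/4$, this gives

$$[x^{[j+1]}]\le\sum_{p\ge1}\big(2[\tilde x^{[j]}]\big)^p\le4[\tilde x^{[j]}].$$

By induction, $[\tilde x^{[j]}]\le2\rho(9B)^j\le2/9$ for all $j<D$. Hence $\|f\|_{v,\rho}\le|f(v)|+[f]\le2$. ∎
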